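# Loss and Accuracy Obey Different Scaling Laws in Sketched Softmax Regression with a Zipf Vocabulary

Claude

*Autonomous unpublished manuscript*

## Abstract

With a fixed number of classes, Chen et al. (2026) proved that gradient descent on sketched softmax regression has excess cross-entropy and excess zero–one risk of the same order $Q$. We show that this common scale splits for a large vocabulary with Zipf frequencies $c^{-\gamma}$. Put $\tau=1-1/\gamma$, and let $H$ be the training horizon, taken below the sample size. Up to subpolynomial factors, the excess cross-entropy is $Q+H^{-\tau}$. The excess zero–one risk is at most $Q+H^{-2\tau}$, and decision disagreement is at most its square root. Rare classes are almost never predicted, so they affect decisions only through the softmax normalizer. We prove that this effect is of second order, and construct teachers for which it sets the exact rate. In a range of parameters, the loss-optimal allocation of compute is therefore polynomially suboptimal for accuracy, and discarding rare-class examples can improve the accuracy exponent.

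## 1 Introduction

Scaling laws are fitted to cross-entropy (Kaplan et al., 2020; Hoffmann et al., 2022), but models are often judged by their top prediction. Experiments indicate that loss and task metrics can scale differently and favor different training recipes (Isik et al., 2024; Brüel Gabrielsson, 2026).

Chen et al. (2026) compared the metrics in a Gaussian teacher–student model with feature exponent $a$, source exponent $b$, sketch dimension $M$, sample size $N$ and horizon $H$. For a fixed number of classes, both excess risks have order

$$Q=k^{1-b}+\frac kN,\qquad k=\min\{M,H^{1/a}\},$$

and disagreement has order $\sqrt Q$. Tuning for loss is then also tuning for accuracy. They left growing numbers of classes open.

We treat that case with heavy-tailed class frequencies, as in next-token prediction. Each class now has its own learning speed, and the normalizer couples the learned classes to polynomially many unlearned ones. Standard convexity bounds control the frequency-weighted *second* moment of the class errors. Decisions depend on a weighted *first* moment, which can be polynomially smaller than the root mean square.

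**Contributions.**

- **Separate laws for loss and accuracy.** We prove joint laws in $(M,N,H)$ for the last iterate of full-batch gradient descent (GD), with no weak-signal assumption. There are three phases, and the fixed-class picture holds in only one.
- **Sharp interaction through the normalizer.** An $\ell^1$ analysis over classes shows that the rare-class loss enters zero–one risk squared. A matching lower bound shows that this term cannot be removed.
- **Metric-dependent training.** We derive different compute-optimal widths for the two risks, and show that training on the frequent classes alone eliminates the interaction.

**Notation.** Write $\ell=\log N$. The symbols $\lesssim,\asymp$ hide constants depending only on fixed problem parameters, and $\Lambda,\kappa$ denote large and small constants. The letter $L$ denotes a factor $\exp(O(\sqrt\ell))=N^{o(1)}$ that may change between lines. We write $f\lessapprox g$ for $f\le Lg$, and $f\approx g$ when both directions hold. Set $\|X\|_W^2=\operatorname{tr}(XWX^\top)$. Unlabelled norms are Euclidean or Frobenius, and $\widehat{\mathbb E}$ is the sample average.

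## 2 Preliminaries

### 2.1 Teacher model and sketched observations

Let $x\sim\mathcal N(0,\Sigma)$ in $\mathbb R^d$, and let $h=A_*x\in\mathbb R^r$ with $r$ fixed. Fix class embeddings $u_1,u_2,\ldots$ in the unit ball of $\mathbb R^r$. The first $C$ of them form the rows of $U$. For $\gamma>1$, let $\pi_c\propto c^{-\gamma}$ be a probability vector on $\{1,\ldots,C\}$. The one-hot label $y$ has conditional law

$$p^*_c=\frac{\pi_ce^{u_c^\top h}}{Z_*(h)},\qquad Z_*(h)=\sum_{m\le C}\pi_me^{u_m^\top h}.$$

Class $c$ thus has frequency of order $\pi_c$. The learner sees $N$ independent pairs $(z_i,y_i)$, where $z=Sx$. The sketch $S\in\mathbb R^{M\times d}$ has independent $\mathcal N(0,1/M)$ entries, and $d\ge2M$. Put $W=S\Sigma S^\top$, with eigenvalues $\mu_1\ge\dots\ge\mu_M$.

### 2.2 Sketched softmax model and optimization

The student $V\in\mathbb R^{C\times M}$ has rows $v_c$ and predicts $p_c\propto\pi_ce^{v_cz}$. Its output bias is frozen at $\log\pi$; compare the unigram initialization of Meister et al. (2023). With $\widehat R(V)=-\widehat{\mathbb E}[y^\top\log p]$, run

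$$V_0=0,\qquad V_t=V_{t-1}-\eta_t\nabla\widehat R(V_{t-1}),\qquad t\le T.$$

The steps $\eta_t\in(0,\eta_0]$ are deterministic, and $\eta_0$ is a sufficiently small constant. Write $H_t=\sum_{s\le t}\eta_s$, $\bar H_t=1+H_t$ and $H=H_T$.

### 2.3 Population risk and evaluation

Let $g_V$ and $g_*$ be the top classes of student and teacher, and let $\mathrm{KL}=\mathrm{KL}(p^*\|p)$. The three metrics are

$$\mathcal E_{\rm CE}(V)=\mathbb E_x\mathrm{KL},\qquad \mathcal E_{01}(V)=\mathbb E_x[p^*_{g_*}-p^*_{g_V}],\qquad D(V)=\mathbb P_x(g_V\ne g_*).$$

### 2.4 A vocabulary-free linearization

Let $\delta=Vz-Uh$ be the logit error. Put $J=\operatorname{diag}(p^*)-p^*p^{*\top}$ and $\varphi(s)=e^s-1-s$.

**Lemma 1.** For every $\delta$, the remainder $\mathrm{rem}=p-p^*-J\delta$ satisfies

$$|\mathrm{rem}_c|\le\mathrm{KL},\qquad \sum_c|\mathrm{rem}_c|\le2\,\mathrm{KL}.$$

*Proof.* Let $s_c=\log(p_c/p_c^*)$. Then $\mathrm{KL}=\sum_cp_c^*\varphi(s_c)$ and $s_c=\delta_c-p^{*\top}\delta-\mathrm{KL}$. Since $p_c-p_c^*=p_c^*(s_c+\varphi(s_c))$, we get $\mathrm{rem}_c=p_c^*\varphi(s_c)-p_c^*\mathrm{KL}$. Both terms are nonnegative, and each sums to $\mathrm{KL}$. ∎

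## 3 Main Results

### 3.1 Assumptions and Interpretations

The first two assumptions are those of Chen et al. (2026). Let $(\lambda_j,\phi_j)$ be the eigenpairs of $\Sigma$.

**Assumption 1 (covariance).** $\lambda_j\asymp j^{-a}$ with $a>1$.

**Assumption 2 (source).** $\lambda_j\|A_*\phi_j\|^2\asymp j^{-b}$ with $1<b<a+1$.

**Assumption 3 (nondegeneracy).**

1. $A_*\Sigma A_*^\top\succeq\kappa I$, and the row $(u_2-u_1)^\top A_*$ satisfies Assumption 2.
2. Classes 1 and 2 *share a facet*: at some fixed $h_0$, their teacher logits tie and exceed all others by $\kappa$.
3. $\sum_{K\le c<2K}\|u_{c+1}-u_c\|^2\ge\kappa K$ for all large $K$.

Assumption 3 is used only for lower bounds. It holds, for example, when $r=1$ and $u_c=(-1)^c/2$. Constants in the upper bounds do not depend on $(u_c)$.

**Scaling regime.** Define

$$q=\frac{b-1}{a},\qquad \tau=1-\frac1\gamma .$$

Class $c$ has effective horizon $H\pi_c$. About $H^{1/\gamma}$ classes have therefore begun to be learned, and the others have total mass of order $H^{-\tau}$. Fix any $\vartheta>0$. Throughout, $N\to\infty$ and

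$$\begin{gathered}M,H\ge N^\vartheta,\qquad M,T,C\le N^{1/\vartheta},\qquad C\ge H^{1/\gamma}\ell,\\ H\le Ne^{-\ell^{2/3}},\qquad\text{and either }\gamma\le a\text{ or }H\le M^a.\end{gathered}\tag{R}$$

The width and the vocabulary may both exceed the sample size.

**High-probability sketch event.** Write $h=Az+\xi$ with $\xi$ independent of $z$, and let $\Delta=\mathbb E\|\xi\|^2$. Chen et al. (2026, Appendices B.3, G.11 and G.12) show that, with probability $1-O(e^{-\kappa M})$,

$$\mu_j\asymp j^{-a},\qquad\Delta\asymp M^{1-b},\qquad\|A\mathbf 1(W\le u)\|_W^2\lesssim u^q\quad(u>0).\tag{S}$$

The last bound is two-sided for $\Lambda M^{-a}\le u\le\kappa$. They state it on such an interval, and the upper bound extends to all $u$ because $\mu_M\asymp M^{-a}$ and $\|A\|_W\lesssim1$. These facts involve only $\Sigma$, $A_*$ and $S$. Under Assumption 3 they also hold for the row $(u_2-u_1)^\top A_*$. We condition on such a sketch, and expectations in the theorems are over the training sample.

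### 3.2 Full-Batch GD Scaling

Assumptions 1–2 and (R) are in force from here on.

**Theorem 1 (cross-entropy).** We have $\mathbb E\,\mathcal E_{\rm CE}(V_T)\lessapprox Q+H^{-\tau}$. Under Assumption 3,

$$\boxed{\mathbb E\,\mathcal E_{\rm CE}(V_T)\approx Q+H^{-\tau}.}$$

**Theorem 2 (classification).** For all embeddings,

$$\boxed{\mathbb E\,\mathcal E_{01}(V_T)\lessapprox Q+H^{-2\tau},\qquad\mathbb E\,D(V_T)\lessapprox\sqrt Q+H^{-\tau}.}$$

Under Assumption 3, there is $L_1=\exp(O(\sqrt\ell))$ such that both bounds hold with $\approx$ whenever $Q\ge L_1H^{-2\tau}$.

**Theorem 3 (the doubled exponent is exact).** Let $r=1$ and $\operatorname{Var}h=1$. There are embeddings satisfying Assumption 3, and equal to $(-1)^c/2$ for all but finitely many $c$, for which both bounds of Theorem 2 hold with $\approx$ throughout (R).

When training time is the bottleneck, so that $Q\asymp H^{-q}$, there are three phases.

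| Phase | $\mathcal E_{\rm CE}$ | $\mathcal E_{01}$ | $D$ |
|---|---|---|---|
| $q\le\tau$ | $H^{-q}$ | $H^{-q}$ | $H^{-q/2}$ |
| $\tau<q<2\tau$ | $H^{-\tau}$ | $H^{-q}$ | $H^{-q/2}$ |
| $q\ge2\tau$ | $H^{-\tau}$ | $H^{-2\tau}$ | $H^{-\tau}$ |

The two classification entries of the last row are upper bounds for all teachers and are exact for those of Theorem 3. All other entries are exact under Assumption 3. For the teachers of Theorem 3, disagreement in the last phase has the order of the excess loss itself.

**Proof sketch.** Convexity bounds the loss along the whole trajectory (Appendix B). By Lemma 1, the nonlinear part of the gradient has $\ell^1$ size at most of the order of that loss. We show that the linearized dynamics convert $\ell^1$ forcing into a first-moment error of the same size (Appendix C). On weak feature directions they are close to a Markov chain on the classes. On strong directions the iterate is nearly stationary. Frequent-class logits therefore have error at most about $\sqrt Q+H^{-\tau}$. A bound on each individual row then keeps rare classes from winning the argmax (Appendix D).

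For Theorem 3, we combine the stationarity equations of finitely many classes into a test function under which all tail errors have the same sign (Appendix F).

### 3.3 Further Implications

Take a constant step size and measure compute per class by $F=MNT$. An *allocation* is a choice of $M,N,T$ of the form $F^{\text{const}+o(1)}$ that satisfies (R).

**Corollary 4 (compute-optimal tuning depends on the metric).** Suppose that Assumption 3 holds, $\gamma\le a$ and $q>\tau$. Put $\nu=\min\{q,2\tau\}$ and

$$x_{\rm CE}=\Big(\frac1{b-1}+\frac2\tau\Big)^{-1},\qquad x_{01}=\Big(\frac1{b-1}+\frac1\nu+\max\Big\{\frac1\nu,\frac b{b-1}\Big\}\Big)^{-1}.$$

1. The smallest expected excess loss is $F^{-x_{\rm CE}+o(1)}$. Every allocation attaining it has $M=F^{x_{\rm CE}/(b-1)+o(1)}$ and $\mathbb E\,\mathcal E_{01}=F^{-x_{\rm CE}+o(1)}$.
2. We have $x_{01}>x_{\rm CE}$, and an allocation with $M=F^{x_{01}/(b-1)+o(1)}$ achieves $\mathbb E\,\mathcal E_{01}\le F^{-x_{01}+o(1)}$. This exponent is optimal for the teachers of Theorem 3.

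For example, take $(a,b,\gamma)=(1.5,1.8,1.25)$. The loss-optimal width $F^{1/9}$ gives excess zero–one risk $F^{-4/45}$, while width $F^{1/5}$ gives $F^{-4/25}$.

**Proposition 5 (discarding rare classes).** Let $K_0=\lceil e^{\Lambda\sqrt\ell}\rceil$. Delete the summands of $\widehat R$ whose label exceeds $K_0$, and restrict the softmax to the first $K_0$ classes. GD then achieves $\mathbb E\,\mathcal E_{01}\lessapprox Q$ on the original distribution.

By Theorem 3, this can be polynomially better than training on all the data.

## 4 Related Work

**Sketched spectral scaling.** The framework comes from linear regression (Lin et al., 2024). The closest work is Chen et al. (2026). We use their sketch estimates and their plan of combining a comparator inequality with a frozen Fisher operator and a Stein correction. Their rates are sharp up to constants, which depend on the fixed number of classes.

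**Frequency-driven scaling.** The loss exponent $1-1/\gamma$ is familiar from memorization models (Hutter, 2021; Michaud et al., 2023; Cabannes et al., 2024). Tsiolis et al. (2026) prove it for softmax training on mixtures with orthonormal class means, up to a horizon inversely proportional to the noise level. Benhaim et al. (2026) derive cross-entropy laws for a Zipf bigram model. In our model the classes overlap and share power-law features, and the main result concerns how the tail changes decisions.

**Calibration and boundary dynamics.** Comparison inequalities bound classification risk by surrogate risk (Bartlett et al., 2006). They cannot give Theorem 2, because the same excess loss, placed on two frequent classes, produces zero–one excess of the same order. Liu et al. (2026) and Kühn et al. (2026) study power laws caused by peaked or hard labels. Our feature-dependent logits have bounded variance.

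## 5 Conclusion

With a Zipf vocabulary, loss and accuracy can have different exponents and different optimal model sizes. Our bounds identify exponents, not constants, and assume a known output bias and a horizon below the sample size. Longer horizons remain open, as does the case $\gamma>a$ with $H>M^a$. So does the question of whether generic teachers attain the term $H^{-2\tau}$.

# Supplementary Material

## A Preliminary Geometry and Sample Events

### A.1 Fisher geometry

Let $E=V-UA$, so that $\delta=Ez-U\xi$. Put $w_c=v_c-v_1$ and $\varepsilon_c=\|\delta_c-\delta_1\|_{L^2}$. Class subscripts on matrices denote rows. Then

$$\|E_c-E_1\|_W\le\varepsilon_c\le\|E_c-E_1\|_W+2\sqrt\Delta .$$

Define $B=\mathbb EJ$ and the Fisher operator $GX=\mathbb E[JXzz^\top]$, with empirical version $\widehat G$ and $\|X\|_G^2=\langle X,GX\rangle$. The score $\zeta=\widehat{\mathbb E}[(p^*-y)z^\top]$ is centered and has covariance $G/N$.

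We have $e^{-2\|h\|}\le p_c^*/\pi_c\le e^{2\|h\|}$. Cauchy–Schwarz and truncation to $\|h\|\le\Lambda$ therefore give, for $c\ne m$,

$$\Omega_{cm}:=\mathbb E[p_c^*p_m^*zz^\top]\asymp\pi_c\pi_mW,\qquad -B_{cm}\asymp\pi_c\pi_m .$$

Since $(GX)_c=\sum_m(X_c-X_m)\Omega_{cm}$ and $\pi_1\asymp1$,

$$\|X\|_G^2\asymp\sum_c\pi_c\|X_c-X_1\|_W^2\lesssim\sum_c\pi_c\|X_c\|_W^2 .\tag{1}$$

**Lemma A.1.** For every $V$, $\sum_c\pi_c\varepsilon_c^2\lesssim\mathcal E_{\rm CE}(1+\mathcal E_{\rm CE})$. If $\max_c\mathbb E\delta_c^2\lesssim1$, then $\mathcal E_{\rm CE}\lesssim\sum_c\pi_c\mathbb E\delta_c^2$.

*Proof.* The event $\mathcal A=\{\|h\|\le\Lambda,\ \mathrm{KL}\le100\,\mathcal E_{\rm CE}\}$ has probability at least $0.98$. On it, $\sum_c\pi_c\varphi(s_c)\lesssim\mathrm{KL}$, with $s_c$ as in Lemma 1. As $\varphi(s)\gtrsim\min\{s^2,|s|\}$, it follows that $s_1^2\lesssim\mathrm{KL}(1+\mathcal E_{\rm CE})$. Also,

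$$(\delta_c-\delta_1)_+^2=(s_c-s_1)_+^2\le4\varphi(s_c)+2s_1^2.$$

Gaussian moments and Cauchy–Schwarz give $\mathbb E[(\delta_c-\delta_1)_+^2\mathbf 1_{\mathcal A}]\ge\varepsilon_c^2/4$. Summing against $\pi_c$ proves the first claim. The second follows from $\mathrm{KL}\le\sum_cp_c^*\varphi(\delta_c)$ and Hölder's inequality. ∎

### A.2 Sample events

Put $\iota=(H/N)^{1/4}$. By (R), $L\iota\to0$ for every factor $L$. Define

$$W_c=W+(H\pi_c)^{-1}I,\qquad k_c=\operatorname{tr}(WW_c^{-1})\lesssim\min\{M,(H\pi_c)^{1/a},H\pi_c\}.$$

Splitting at $c=H^{1/\gamma}$ gives $\sum_ck_c\lesssim\ell(H^{1/a}+H^{1/\gamma})$. The last condition in (R) then yields

$$\textstyle\sum_ck_c\lessapprox k+H^{1/\gamma}.\tag{2}$$

Let $P_A$ project onto the row space of $A$, and put $W_A=W+H^{-1}(I-P_A)\preceq W_c$. Since $P_A$ has rank at most $r$, $\operatorname{tr}(WW_A^{-1})\lesssim k$.

Below, *high probability* means failure probability $N^{-\Lambda}$ for any prescribed $\Lambda$.

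**Lemma A.2.** With high probability, the following hold for all $i,c,m,t$.

- **(a)** $\|h_i\|+\|z_i\|\lesssim\sqrt\ell$, $\|\xi_i\|\lesssim\sqrt{\Delta\ell}$ and $\widehat{\mathbb E}\|z\|^2\le2\operatorname{tr}W$.
- **(b)** $\|\zeta\|^2\lessapprox1/N$ and $\langle\zeta,(G+H^{-1})^{-1}\zeta\rangle\lessapprox(k+H^{1/\gamma})/N$. Moreover, $n_c=(\widehat{\mathbb E}-\mathbb E)[y_cz^\top]$ satisfies $\|n_c\|\lessapprox\sqrt{\pi_c/N}+1/N$.
- **(c)** For $\omega=1$ or $\omega=p_c^*p_m^*/(\pi_c\pi_m)$, and all $v,v'$,
$$|(\widehat{\mathbb E}-\mathbb E)[\omega\,(vz)(v'z)]|\lessapprox\sqrt{k/N}\,\|v\|_{W_A}\|v'\|_{W_A}.$$
- **(d)** For all $g\in[-1,1]^N$, $\|\widehat{\mathbb E}[gz^\top]\|_{W_c^{-1}}\lessapprox\widehat{\mathbb E}|g|+k_c/N$.
- **(e)** $|w_{c,t}z_i|\lesssim\sqrt\ell\,(1+\|w_{c,t}\|_W)$.

*Proof.* Part (a) is Gaussian concentration. It makes $\widehat R$ a convex $\eta_0^{-1}$-smooth function.

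Part (b) is the vector Bernstein inequality after truncation as in (a). A single score multiplied by $(G+H^{-1})^{-1/2}$ has norm at most $\sqrt{2H}\|z\|$. By (1), its second moment is $\operatorname{tr}[G(G+H^{-1})^{-1}]\lesssim\sum_ck_c$.

Part (c) is the matrix Bernstein inequality, since after truncation $\omega\le L$ and $\|W_A^{-1/2}z\|^2\lessapprox k$.

For (d), there are at most $(2N)^n$ signed sums of $n$ of the vectors $W_c^{-1/2}z_i$. By Gaussian concentration, all have norm $\lesssim\sqrt{nk_c}+n\sqrt\ell\lesssim k_c+n\sqrt\ell$. Take convex combinations with $n=\lceil\|g\|_1\rceil$, and use homogeneity if $\|g\|_1<1$.

For (e), we use the stability argument of Hardt et al. (2016). Let $V_t^{(i)}$ be trained with the $i$th summand deleted. Gradient steps are nonexpansive, so $\|V_t-V_t^{(i)}\|\le\sqrt2H\|z_i\|/N=o(1)$. Now $V_t^{(i)}$ is independent of $z_i$, so a Gaussian tail bound and a union bound apply. ∎

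The next lemma is a two-sided optimistic rate (compare Reeve and Kabán, 2020). Its proof follows the PAC-Bayesian margin method of McAllester (2003) and Catoni (2007).

**Lemma A.3.** Let $f(x,y;\cdot):\mathbb R^n\to[0,\infty)$, with $n\le C$, be $L$-Lipschitz in the sup norm. Suppose that $f(x,y;0)\le L$ and that $f=0$ when $\|z\|>\ell$. With high probability, for all $\|V\|\le N$,

$$|(\widehat{\mathbb E}-\mathbb E)f(Vz)^2|\lessapprox\iota\Big(\mathbb Ef(Vz)^2+\frac{1+\|V\|^2}{H}\Big).$$

*Proof.* Rescale so that $L=1$. Fix $s>0$ and put $\sigma=\iota s/\ell^2$. Draw $V'\sim\mathcal N(V,\sigma^2I)$. For each $(x,y)$, we have $|f(V'z)-f(Vz)|\le\iota s$ except with probability $2Ce^{-\ell^2/2}$.

For a fixed event with probability $P$ and sample frequency $\widehat P$, both $e^{N[(1-e^{-\iota})P-\iota\widehat P]}$ and $e^{N[\iota\widehat P-(e^\iota-1)P]}$ have mean at most one. Apply this to $\{f(V'z)>(1+\iota)s\}$ and integrate over the prior $\mathcal N(0,\sigma^2I)$. Markov's inequality and the Donsker–Varadhan formula give, simultaneously for all $V$,

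$$\mathbb P\big(f>(1+2\iota)s\big)\le(1+\iota)\widehat{\mathbb P}(f>s)+O\Big(\frac{\ell^4\|V\|^2}{\iota^3s^2N}+\frac\ell{\iota N}\Big).$$

The same holds with $\mathbb P$ and $\widehat{\mathbb P}$ exchanged. Take a union bound over a grid of ratio $1+\iota$ in $[N^{-1},N^2]$, and interpolate by monotonicity. Integrate against $2s\,ds$ up to $1+\ell\|V\|$, which bounds $f$. Finally, use $1/(\iota^3N)=\iota/H$. ∎

If a nonnegative function has second derivative $O(\|e\|_\infty^2)$ in every direction $e$, its square root is $O(1)$-Lipschitz in the sup norm. This applies to $\mathrm{KL}$ as a function of the logits, where the second derivative is $\operatorname{Var}_p(e)$. Inputs with $\|z\|+\|h\|>\ell$ have probability at most $e^{-\kappa\ell^2}$ and contribute negligibly. Hence $\widehat{\mathcal E}=\widehat{\mathbb E}\,\mathrm{KL}$ satisfies

$$|\widehat{\mathcal E}(V)-\mathcal E_{\rm CE}(V)|\lessapprox\iota\big(\mathcal E_{\rm CE}(V)+(1+\|V\|^2)/H\big)\qquad(\|V\|\le N).\tag{3}$$

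We work on the intersection $\mathcal G$ of all high-probability events used in the paper, with $\mathbb P(\mathcal G^c)\le N^{-20}$. We always have $\mathcal E_{\rm CE}(V_T)\lesssim1+\|V_T\|\lesssim1+H\widehat{\mathbb E}\|z\|$. So $\mathcal G^c$ contributes $o(1/N)$ to each expected metric.

## B The Loss Along the Trajectory

Define

$$b_t=\sum_c\pi_c\min\{1,(\bar H_t\pi_c)^{-q}\},\qquad\rho_t=\bar H_t^{-\tau}+\bar H_t^{-q}+Q.$$

Splitting the sum at $c=\bar H_t^{1/\gamma}$ gives $b_t\lessapprox\rho_t$, and $b_t\lesssim\bar H_t^{-\tau}$ if $q>\tau$. Note that $\rho_T\asymp Q+H^{-\tau}$.

**Proposition B.1.** There is $L_0=\exp(O(\sqrt\ell))$, with $L_0\ge2$, such that for all $t\le T$,

$$\mathcal E_{\rm CE}(V_t)+\widehat{\mathcal E}(V_t)+\sum_c\pi_c\varepsilon_c(V_t)^2+\frac{1+\|V_t\|^2}{\bar H_t}\lesssim b_t+H^{-\tau}+L_0Q\lessapprox\rho_t .\tag{4}$$

Moreover, $\|\nabla\widehat R(V_t)\|^2\lessapprox\rho_t/\bar H_t$.

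*Proof.* If $H_t\le1$, all quantities are $O(1)$ and $b_t\asymp1$. Suppose $H_t>1$. The usual telescoping inequality for convex GD (Chen et al., 2026, Appendix C.1) states that, for every $X$,

$$2H_t\big(\widehat R(V_t)-\widehat R(X)\big)\le\|X\|^2-\|V_t-X\|^2.\tag{5}$$

Since $\widehat R(V)=\widehat{\mathcal E}(V)+\langle\zeta,V\rangle+\text{const}$,

$$\widehat{\mathcal E}(V_t)+\frac{\|V_t-X\|^2}{2H_t}\le\widehat{\mathcal E}(X)+\frac{\|X\|^2}{2H_t}+|\langle\zeta,V_t-X\rangle|.$$

First take $X=0$. As $H\|\zeta\|^2=o(1)$, we get $\widehat{\mathcal E}(V_t)+\|V_t\|^2/H_t\lesssim1$. By (3), $\mathcal E_{\rm CE}(V_t)\lesssim1$. Lemma A.1 now gives $\|E_t\|_G^2\lesssim\sum_c\pi_c\varepsilon_c^2\lesssim\mathcal E_{\rm CE}(V_t)$.

Next take $X_c=u_c^\top A\,\mathbf 1(W>1/(H_t\pi_c))$. Dyadic summation of (S) gives $\|X\|^2/H_t+\|X-UA\|_G^2\lesssim b_t$. Lemma A.1 gives $\mathcal E_{\rm CE}(X)\lesssim b_t+\Delta$. By Lemma A.2(b), for any small constant $\kappa$,

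$$|\langle\zeta,V_t-X\rangle|\le\kappa\big(\|V_t-X\|_G^2+\|V_t-X\|^2/H\big)+L(k+H^{1/\gamma})/N.$$

Use (3) to absorb the $V_t$-dependent terms. Since $LH^{1/\gamma}/N\le H^{-\tau}$, this proves (4).

For the gradient, choose $s$ with $H_s\in[H_t/4,H_t/2]$. Gradient norms do not increase along convex GD. The descent lemma, followed by (5) at time $s$ with $X=V_t$, gives

$$H_t\|\nabla\widehat R(V_t)\|^2\lesssim\widehat R(V_s)-\widehat R(V_t)\lesssim\|V_t\|^2/H_t.\qquad∎$$

Call the parameters **tail-dominated** if $L_0Q\le H^{-\tau}$. In that case $q>\tau$, and the left side of (4) is $O(\bar H_t^{-\tau})$ with no factor $L$.

## C First-Moment Analysis of the Dynamics

Define

$$\|X\|_\pi=\sum_c\pi_c\|X_c-X_1\|_W,\qquad\|f\|_*=\sum_c\|f_c\|_{W_c^{-1}}.$$

By Appendix A.1,

$$\|X\|_\pi\lesssim\|X\|_G,\qquad\|(GX)_c\|_{W^{-1}}\lesssim\pi_c\big(\|X_c-X_1\|_W+\|X\|_\pi\big).\tag{6}$$

### C.1 Two estimates for class Laplacians

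**Lemma C.1.** Let $O_{cm}=O_{mc}\asymp\pi_c\pi_mI$ be symmetric matrices, and put $f_c=\sum_{m\ne c}(X_c-X_m)O_{cm}$. Then $\sum_c\pi_c\|X_c-X_1\|\lesssim\sum_c\|f_c\|$.

*Proof.* Assume $X_1=0$, and put $s=\sum_c\|f_c\|$. Let $X_1^0=0$ and $X_c^0=f_c(\sum_{m\ne c}O_{cm})^{-1}$ for $c\ge2$. Then $\sum_c\pi_c\|X_c^0\|\lesssim s$. For $X'=X-X^0$ and $c\ge2$,

$$\sum_{m\ne c}(X'_c-X'_m)O_{cm}=\sum_{m\ne c}X^0_mO_{cm}.$$

The right side has norm $O(\pi_cs)$. Pairing with $X'_c$ and summing gives $\sum_c\pi_c\|X_c'\|^2\lesssim s\sum_c\pi_c\|X_c'\|$. Cauchy–Schwarz finishes the proof. ∎

Let $\Phi_{t,s}$ be the composition of the maps $X\mapsto X-\eta_uBXW$ over $s<u\le t$. The next proof adapts the interpolation idea behind Stein's (1970) analyticity theorem for symmetric Markov semigroups.

**Lemma C.2.** For every $f$ and every spectral projector $P$ of $W$,

$$\|\Phi_{t,s}f\|_\pi\lessapprox\frac{\|f\|_*}{1+H_t-H_s},\qquad\|\Phi_{t,0}[UAP]\|_\pi\lessapprox\bar H_t^{-q/2}+\bar H_t^{-\tau}.$$

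*Proof.* Fix $\mu\le\mu_1$. Put $\Theta=H_t-H_s$ and $\Pi(\nu)=\prod_{s<u\le t}(I-\eta_u\nu B)$.

For real $\nu\in[0,2\mu]$, each factor is doubly stochastic, so $\|\Pi(\nu)\|_{1\to1}=1$. For complex $\nu$ with $|\nu-\mu|\le\mu$, each factor is a Euclidean contraction, so $\|\Pi(\nu)\|_{1\to1}\le\sqrt C$.

The function $\log\|\Pi(\nu)\|_{1\to1}$ is subharmonic. In either half-disc, the circular arc has harmonic measure $O(1/\ell)$ from points with $|\nu-\mu|\le4\mu/\ell$. Since $\log C\lesssim\ell$, we get $\|\Pi(\nu)\|_{1\to1}\lesssim1$ at those points. Cauchy's estimate then gives $\|\Pi'(\nu)\|_{1\to1}\lesssim\ell/\mu$ for $|\nu-\mu|\le2\mu/\ell$. Now

$$\Pi'(\nu)=-B\Pi(\nu)\sum_u\eta_u(I-\eta_u\nu B)^{-1}.$$

As $\|B\|_{1\to1}\le1/2$ and $\eta_0$ is small, the sum is within $\Theta/2$ of $\Theta I$ in this norm. Hence $\|B\Pi(\nu)\|_{1\to1}\lesssim\ell/(\mu\Theta)$. Also, column $c$ of $B$ has $\ell^1$ norm $O(\pi_c)$, and $B$ commutes with $\Pi$. So column $c$ of $B\Pi(\nu)$ has $\ell^1$ norm at most $O(\ell\,a_c(\mu))$, where

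$$a_c(\mu)=\min\Big\{\pi_c,\frac1{\mu(1+\Theta)}\Big\}.$$

Partition the spectrum of $W$ into $O(\ell^2)$ intervals $(\mu(1-1/\ell),\mu]$, with projectors $P_\mu$. Then

$$B\,\Phi_{t,s}[XP_\mu]=\frac1{2\pi\mathrm i}\oint_{|\nu-\mu|=2\mu/\ell}B\Pi(\nu)\,XP_\mu(\nu-W)^{-1}\,d\nu ,$$

where the resolvent is taken on the range of $P_\mu$ and has norm at most $\ell/\mu$. Lemma C.1 with $O_{cm}=-B_{cm}I$ yields

$$\|\Phi_{t,s}X\|_\pi\lessapprox\max_\mu\sum_c\sqrt\mu\,a_c(\mu)\,\|X_cP_\mu\|.$$

For the first claim, use $\|f_cP_\mu\|\le(\mu+1/(H\pi_c))^{1/2}\|f_c\|_{W_c^{-1}}$. Then use $\mu a_c\le(1+\Theta)^{-1}$, $\mu a_c^2\le\pi_c/(1+\Theta)$ and $1+\Theta\le2H$.

For the second, $\sqrt\mu\,\|u_c^\top AP_\mu\|\lesssim\mu^{q/2}$ and $\sum_ca_c(\mu)\lesssim\min\{1,(\mu\bar H_t)^{-\tau}\}$. Up to a constant, their product is largest at $\mu=1/\bar H_t$ or at $\mu=1$. ∎

We also use the convolution bound of Chen et al. (2026, Appendix A.1). For fixed $0\le\alpha<1$,

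$$\sum_{s<t}\frac{\eta_{s+1}\bar H_s^{-\alpha}}{1+H_t-H_{s+1}}\lesssim\bar H_t^{-\alpha}\log(2+H_t).\tag{7}$$

### C.2 The forcing terms

Define $f_t$ and $\mathcal K$ by

$$\nabla\widehat R(V_t)=GE_t+\zeta+f_t,\qquad GX=BXW+\mathcal KX.$$

**Lemma C.3.** We have $\|f_t\|_*\lessapprox\rho_t+\sqrt\Delta$. For $P=\mathbf 1(W\le\theta)$, we have $\|(\mathcal KX)P\|_*\lesssim\theta^{q/2}\|X\|_\pi$.

*Proof.* By the definition of $\mathrm{rem}$,

$$f_t=(\widehat G-G)E_t-\widehat{\mathbb E}[JU\xi z^\top]+\widehat{\mathbb E}[\mathrm{rem}\,z^\top].$$

We have $\|E_c-E_m\|_{W_A}\le\|E_c-E_m\|_W+2\|V\|/\sqrt H$. So Lemma A.2(c) and (4) bound the first term by $L\sqrt{k\rho_t/N}\lessapprox\rho_t$.

On the sample, $|(JU\xi)_c|\lessapprox\pi_c\sqrt\Delta$. Also $\widehat{\mathbb E}(vz)^2\lesssim\|v\|_{W_c}^2$ by Lemma A.2(c). By duality, the second term is $\lessapprox\sqrt\Delta$.

For the third term, parts (a) and (e) of Lemma A.2 and (4) show that, on the sample,

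$$|\mathrm{rem}_c|\le1+2\sum_mp_m^*|\delta_m-\delta_1|\lessapprox1.$$

Part (d), Lemma 1 and (2) then give the bound $L(\widehat{\mathcal E}(V_t)+\sum_ck_c/N)\lessapprox\rho_t$.

Finally, two Gaussian integrations by parts give

$$\Omega_{cm}=\mathbb E[p_c^*p_m^*]\,W+WA^\top\,\mathbb E[\nabla_h^2(p_c^*p_m^*)]\,AW.$$

The expected Hessian is $O(\pi_c\pi_m)$. Thus $(\mathcal KX)_c=o_cAW$ for row vectors $o_c$ with $\sum_c\|o_c\|\lesssim\|X\|_\pi$. Now apply $\|AWP\|_{W^{-1}}=\|AP\|_W\lesssim\theta^{q/2}$. ∎

### C.3 Errors of frequent classes

**Proposition C.4.** Let $\sigma_t=\bar H_t^{-\tau}+\bar H_t^{-q/2}+\sqrt Q$. At time $T$,

$$\varepsilon_c\lessapprox\sigma_T/\pi_c\quad\text{for all }c,\qquad\Big(\sum_c\pi_c\varepsilon_c\Big)^2\lessapprox\sigma_T^2+H^{1/\gamma}/N.$$

*Proof.* *Label noise.* Put $g_t(\lambda)=\lambda^{-1}(1-\prod_{u\le t}(1-\eta_u\lambda))$ and $Z_t=-g_t(G)\zeta$. On the spectrum of $G$, both $\lambda g_t^2$ and $\bar H_t(1-\lambda g_t)^2$ are $\lesssim(\lambda+1/H)^{-1}$. Lemma A.2(b) gives

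$$\|Z_t\|_G^2+\bar H_t\|GZ_t+\zeta\|^2\lessapprox(k+H^{1/\gamma})/N\lesssim\rho_t.\tag{8}$$

Let $\mathcal T X=\sqrt{\pi_c}(X_c-X_1)W^{1/2}$ for a fixed $c\ge2$. Then $\mathcal T^*\mathcal T\lesssim G$ and $\mathcal T\mathcal T^*=2\pi_cW$. Hence

$$N\,\mathbb E\|\mathcal TZ_T\|^2\lesssim\operatorname{tr}\big[\mathcal T(\mathcal T^*\mathcal T+H^{-1})^{-1}\mathcal T^*\big]\lesssim k.$$

Bernstein's inequality, as in Lemma A.2(b), gives $\|\mathcal TZ_T\|^2\lessapprox k/N$ for all $c$ with high probability. Both claims therefore follow once $Y_t=E_t-Z_t$ satisfies $\|Y_t\|_\pi\lessapprox\sigma_t$. We have

$$Y_0=-UA,\qquad Y_{t+1}=Y_t-\eta_{t+1}(BY_tW+\mathcal KY_t+f_t).$$

Put $\Xi=\max_t\|Y_t\|_\pi/\sigma_t$, and let $P=\mathbf 1(W\le\theta)$ with $\theta\le1$. The factors $L$ below do not depend on $\theta$.

*Weak directions.* Multiply the recursion on the right by $P$ and unroll it. Lemmas C.2 and C.3, together with (7), give

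$$\|Y_tP\|_\pi\le L(1+\theta^{q/2}\Xi)\sigma_t.$$

*Strong directions.* Apply Lemma C.1 to the compressions of $W^{-1/2}\Omega_{cm}W^{-1/2}$ to the range of $P^\perp$. With (6), this gives

$$\|Y_tP^\perp\|_\pi\lesssim\|Y_tP\|_\pi+\sum_c\|(GY_t)_cP^\perp\|_{W^{-1}}.$$

Let $K=\bar H_t^{1/\gamma}$. By (6) and Cauchy–Schwarz, the classes $c>K$ contribute $\lesssim\bar H_t^{-\tau/2}\|Y_t\|_G\lessapprox\rho_t$. For $c\le K$, use

$$GY_t=\nabla\widehat R(V_t)-(GZ_t+\zeta)-f_t.$$

By Proposition B.1 and (8), the first two terms contribute $\lessapprox\theta^{-1/2}\sqrt{K\rho_t/\bar H_t}\le\theta^{-1/2}\rho_t$. These classes have $H\pi_c\gtrsim1$, so $W_c\lesssim W/\theta$ on the range of $P^\perp$. The last term thus contributes $\lesssim\theta^{-1/2}\|f_t\|_*$.

Since $\rho_t+\sqrt\Delta\lesssim\sigma_t$, we have shown that $\Xi\le L(\theta^{-1/2}+\theta^{q/2}\Xi)$. Choosing $\theta=(2L)^{-2/q}$ gives $\Xi\lessapprox1$. ∎

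## D Decision Geometry

### D.1 A uniform bound on the rows

The averaged bounds above still allow a few rare classes to have large logits. The next lemma excludes this.

**Lemma D.1.** In the tail-dominated case, $\max_c\|w_{c,T}\|_W\le R$ for a constant $R$ that does not depend on $(u_c)$.

*Proof.* *The first row.* Let $P=\mathbf 1(W\le\mu)$ with $\mu\le\mu_1$. We claim that, for all $t$,

$$\|v_{1,t}P\|_W^2\lesssim\mu^\tau.\tag{9}$$

By (4), $\|V_t\|^2\lesssim\bar H_t^{1/\gamma}$. This proves (9) if $\mu\bar H_t\le1$. Otherwise let $K=\lceil(\mu\bar H_t)^{1/\gamma}\rceil$. Again by (4),

$$\frac1K\sum_{c\le K}\big(\mu\|v_c\|^2+\varepsilon_c^2\big)\lesssim\frac{\mu\bar H_t^{1/\gamma}}K+K^{\gamma-1}\bar H_t^{-\tau}\lesssim\mu^\tau.$$

For each $c$, $\|v_1P\|_W\le\sqrt\mu\|v_c\|+\varepsilon_c+2\|AP\|_W$. Since $q>\tau$, (9) follows.

*An equation for one rare row.* Put $\alpha=\vartheta\tau/2$. If $\pi_c\ge N^{-\alpha}$, then (4) gives $\varepsilon_c(V_T)=o(1)$, which suffices.

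Fix $c$ with $\pi_c<N^{-\alpha}$, and write $v_t,w_t$ for its row and contrast. Suppose inductively that $\|w_s\|_W\le R$ for $s\le t$. Define $\Gamma(w)=\mathbb E[e^{wz}p_1^*z^\top]/\pi_1$ and the bounded vector $\beta_c=\mathbb E\nabla_h(p_c^*/\pi_c)$. Stein's identity gives $\mathbb E[y_cz^\top]=\pi_c\beta_c^\top AW$. Since $p_c=(\pi_c/\pi_1)e^{wz}p_1$,

$$v_{t+1}=v_t+\eta_{t+1}\pi_c\big(\beta_c^\top AW-\Gamma(w_t)-\mathrm{err}_t\big)+\eta_{t+1}n_c,\tag{10}$$

where $\mathrm{err}_t=\widehat{\mathbb E}[e^{w_tz}p_1z^\top]/\pi_1-\Gamma(w_t)$. We claim that

$$\|\mathrm{err}_t\|_{W_1^{-1}}\lessapprox\bar H_t^{-\tau/2}+\iota ,\tag{11}$$

where $L$ may depend on $R$.

By Lemma A.2(e), on the sample we may replace the exponential by $\psi(s)=\exp(\min\{s,\Lambda\sqrt\ell\})$. This changes $\Gamma$ by $O(1/N)$ in the norm of (11). Let $\|v\|_{W_1}\le1$. Pinsker's inequality and Cauchy–Schwarz give

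$$|\widehat{\mathbb E}[\psi(w_tz)(p_1-p_1^*)vz]|\lessapprox\widehat{\mathcal E}(V_t)^{1/2}.$$

Next apply Lemma A.3 to $|\psi(wz)p_1^*\pm vz|$, truncated as before, viewing $(w,v)$ as a two-row matrix of squared norm $O(H)$. Polarization gives $|(\widehat{\mathbb E}-\mathbb E)[\psi(w_tz)p_1^*vz]|\lessapprox\iota$. This proves (11).

*Closing the induction.* Stein's identity also gives $\Gamma(w)=m(w)(w+\beta(w)^\top A)W$, where $\|\beta(w)\|\le2$ and $m(w)=\mathbb E[e^{wz}p_1^*]/\pi_1$. By Jensen's inequality, $m(w)\ge e^{-\mathbb E\|h\|}$, whatever the value of $R$. Thus (10) becomes

$$v_{t+1}=v_t-\eta'_t(v_t-\chi_t)W-\eta_{t+1}\pi_c\mathrm{err}_t+\eta_{t+1}n_c.$$

Here $\eta_t'=\eta_{t+1}\pi_cm(w_t)=o(1)$ and $\chi_t=v_{1,t}+(\beta_c/m(w_t)-\beta(w_t))^\top A$.

Project onto a spectral block $(\mu/2,\mu]$, on which each step contracts by $1-\eta'_t\mu/2$. In $\|\cdot\|_W$, the three inputs contribute as follows.

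- The terms $\chi_s$ contribute at most twice their largest projected norm. By (9) and (S), this is $O(\mu^{\tau/2})$, with a constant independent of $R$.
- The term $n_c$ contributes $\lesssim\min\{H,1/(\pi_c\mu)\}\sqrt\mu\,\|n_c\|\lessapprox\sqrt{H/N}$.
- Errors with $H_s\le N^{\alpha/2}$ contribute $\lessapprox N^{-\alpha/2}$. Later errors contribute $\lesssim\min\{H,1/\mu\}\sqrt{\mu(\mu+1/H)}$ times their largest norm in (11). This is $\lessapprox N^{-\alpha\tau/4}+\iota$.

Sum over the $O(\ell)$ dyadic blocks and use (9). We obtain $\|v_{t+1}\|_W+\|v_{1,t+1}\|_W\le R_0+o(1)$, with $R_0$ independent of $R$. Any fixed $R\ge R_0+1$ closes the induction. ∎

### D.2 Metric transfer

**Lemma D.2.** Let $K_0=\lceil e^{\Lambda\sqrt\ell}\rceil$ with $\Lambda$ large. For any $V$, put $\varepsilon=\max_{c\le K_0}\varepsilon_c$ and $P_0=\mathbb P_x(g_V>K_0)$.

- **(a)** $D\lessapprox\varepsilon+P_0+N^{-2}$ and $\mathcal E_{01}\lessapprox\varepsilon^2+P_0+N^{-2}$. Moreover, $P_0\lessapprox\mathcal E_{\rm CE}+N^{-2}$.
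- **(b)** Suppose that $A_*\Sigma A_*^\top\succeq\kappa I$ and that two fixed classes $c,m$ share a facet. With $e=\|\delta_c-\delta_m\|_{L^2}$, we have $D\gtrsim\min\{1,e\}$ and $\mathcal E_{01}\gtrsim\min\{1,e^2\}$.

*Proof.* (a) Outside an event of probability $N^{-2}$, we have $\|h\|\lesssim\sqrt\ell$, and $|\delta_c-\delta_1|\lesssim\sqrt\ell\,\varepsilon$ for all $c\le K_0$. Then $p_1^*\ge1/L$, and $p_c^*\le p_1^*/2$ for all $c>K_0$.

If $g_V>K_0$, it follows that $\|p-p^*\|_1\ge p_1^*/2$. Pinsker's inequality then bounds $P_0$.

Any other disagreement requires two of the first $K_0$ teacher logits to be within $O(\sqrt\ell\,\varepsilon)$ of each other, and the regret is at most their gap. Each gap is Gaussian, with mean at least $1/K_0$ in absolute value. Whatever its variance, it lies in $[-s,s]$ with probability $O(K_0s)$. Sum over the pairs.

(b) Let $X=(u_c-u_m)^\top h$. The two classes tie at $X=X_0=\gamma\log(c/m)\ne0$. Regress on $X$ to write

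$$h=h'+(X-X_0)\beta,\qquad\delta_c-\delta_m=s+\alpha(X-X_0),$$

with $(h',s)$ independent of $X$. Then $|\alpha|\lesssim e$. Because $X_0\ne0$, the Gaussian variable $s$ has $\mathbb Es^2\asymp e^2$, so $\mathbb P(|s|\le te)\lesssim t$.

The vector $h'$ is nondegenerate on the tie hyperplane. Hence, with probability $\gtrsim1$, it lies in a small fixed neighborhood of $h_0$ while $|s|\gtrsim e$.

On that event, let $X-X_0$ have sign opposite to $s$ and size at most $\kappa\min\{1,e\}$. The teacher's top two classes are then $c$ and $m$, and the student reverses their order. The regret is $\gtrsim|X-X_0|$. Integrating over $X$ proves both bounds. ∎

## E Proofs of the Scaling Theorems

**Upper bounds.** Proposition B.1 gives the upper bound in Theorem 1. For Theorem 2, Proposition C.4 gives $\max_{c\le K_0}\varepsilon_c\lessapprox\sqrt Q+H^{-\tau}$. In the tail-dominated case, Lemma D.1 gives

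$$P_0\le\sum_{c>K_0}\mathbb P(w_cz\ge\gamma\log c)\le Ce^{-\Lambda^2\ell/(2R^2)}\le N^{-2}.$$

Otherwise, $P_0\lessapprox\rho_T\lessapprox Q$. Lemma D.2(a) completes the proof.

**Lower bounds in Theorem 2.** Suppose that $Q\ge L_1H^{-2\tau}$, with $L_1$ large. We show that

$$\mathbb E[\varepsilon_2^2\mathbf 1_{\mathcal G}]\gtrapprox Q.\tag{12}$$

Every $V$ satisfies $\varepsilon_2^2\ge\mathbb E((u_2-u_1)^\top\xi)^2\gtrsim M^{1-b}$. We may therefore assume that $M^{1-b}\le Q/L_1$.

Let $P=\mathbf 1(W\le\mu_{\lceil k/2\rceil})$ and $o=(-1,1,0,\ldots,0)^\top\in\mathbb R^C$. Put

$$X=-o^\top\Big(\Phi_{T,0}[UAP]+\sum_{s<T}\eta_{s+1}\Phi_{T,s+1}[\zeta P]\Big).$$

Lemma C.3 and (4) give $\|(\mathcal KE_s)P\|_*\lessapprox\sqrt{Q\rho_s}\le\rho_s$. Unroll the recursion for $E_tP$, and apply Lemmas C.2–C.3 and (7). On $\mathcal G$,

$$\|o^\top E_TP-X\|_W\le L(\rho_T+\sqrt\Delta)=o(\sqrt Q).$$

As $\|X\|_W\lesssim1+H\|\zeta\|$, the event $\mathcal G^c$ is negligible. It suffices to prove $\mathbb E\|X\|_W^2\gtrsim Q$. This expectation is a variance plus a squared bias.

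For the variance, $G\gtrsim B\otimes W$. For $k/2\le j\le k$ we have $H\mu_j\gtrsim1$, so $\mu_jg_T(\mu_j\lambda)\gtrsim1$ for $0\le\lambda\le1$. The variance is therefore at least a constant times

$$\frac1N\sum_{k/2\le j\le k}\mu_j^2\,o^\top Bg_T(\mu_jB)^2o\gtrsim\frac kN\,o^\top Bo\gtrsim\frac kN.$$

This suffices unless $k^{1-b}\ge Q/2$. In that case $k=H^{1/a}=o(M)$. Let $P'=\mathbf 1(W\le\epsilon/H)\preceq P$, for a small constant $\epsilon$. On each eigenvector in its range, $\Phi_{T,0}$ is within $\epsilon$ of the identity in the $\ell^\infty$ operator norm on classes. By the two-sided form of (S), the bias is at least

$$\|(u_2-u_1)^\top AP'\|_W-2\epsilon\|AP'\|_W\gtrsim H^{-q/2}.$$

This proves (12). On $\mathcal G$ we also have $\varepsilon_2\lessapprox\sqrt Q$, so $\mathbb E[\varepsilon_2\mathbf 1_{\mathcal G}]\gtrapprox\sqrt Q$. Now apply Lemma D.2(b). ∎

**Lower bound in Theorem 1.** Outside the tail-dominated case, $Q\gtrapprox H^{-\tau}$. Then (12) and Lemma A.1 suffice.

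In the tail-dominated case, $\|V_T\|^2\lesssim H^{1/\gamma}$. For each $c$,

$$\|u_{c+1}-u_c\|\lesssim\varepsilon_c+\varepsilon_{c+1}+\|v_c\|+\|v_{c+1}\|.$$

Square and sum over $K\le c<2K$, where $K=\lceil\Lambda H^{1/\gamma}\rceil\le C/2$. For large $\Lambda$, Assumption 3 gives $\sum_{c=K}^{2K}\varepsilon_c^2\gtrsim K$. Lemma A.1 then gives $\mathcal E_{\rm CE}\gtrsim K^{1-\gamma}\asymp H^{-\tau}$. ∎

**Proof of Corollary 4.** Let $m,n,s$ be the exponents of $M,N,T$. Then $m+n+s=1$ and $s\le n$. Since $\gamma\le a$, we have $k/N\le H^{-\tau}$. The loss exponent is thus $\min\{(b-1)m,\tau s\}$.

Its unique maximizer is $m=x_{\rm CE}/(b-1)$ and $n=s=x_{\rm CE}/\tau$. There $Q=F^{-x_{\rm CE}+o(1)}$ dominates $H^{-2\tau}$ polynomially, and Theorem 2 gives the first claim.

Next, $Q+H^{-2\tau}\le F^{-x+o(1)}$ requires $m\ge x/(b-1)$, $s\ge x/\nu$ and $n\ge xb/(b-1)$. It holds at the smallest values that satisfy these conditions and $n\ge s$. This gives $x_{01}$.

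Finally, $b-1=aq>\gamma\tau=\gamma-1$, so $(b-1)/b>\tau$. As also $\nu>\tau$, we get $x_{01}>x_{\rm CE}$. ∎

**Proof of Proposition 5.** Given that the label is at most $K_0$, it follows the restricted teacher softmax $\tilde p^*$. This is the classical subset property of logit models (McFadden, 1978). Let $\mathbf 1_0$ indicate this event. Up to a constant, the training loss is

$$\widehat{\mathbb E}[\mathbf 1_0\,\mathrm{KL}(\tilde p^*\|\tilde p)]+\langle\tilde\zeta,V\rangle,\qquad\tilde\zeta=\widehat{\mathbb E}[\mathbf 1_0(\tilde p^*-y)z^\top].$$

The score $\tilde\zeta$ is centered, and $N$ times its covariance obeys the upper bounds in (1). The first term has mean $\mathbb E\sum_{c\le K_0}p_c^*\varphi(\log(\tilde p_c/\tilde p_c^*))$.

The proofs of Lemma A.1, (3) and (4) therefore apply with all class sums stopped at $K_0$. Those sums satisfy $b_T\lessapprox H^{-q}$ and $\sum_ck_c\lessapprox k$. Hence $\max_{c\le K_0}\varepsilon_c^2\lessapprox Q$. Apply Lemma D.2(a) with $P_0=0$. ∎

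## F Proof of Theorem 3

### F.1 The teacher and a positive test function

Let $I=[-R-1,R+1]$, with $R$ from Lemma D.1. Let $\operatorname{dist}(\alpha)$ be the distance from $\alpha$ to $\{\pm\frac12\}$. Let $Z_0$ be the normalizer for $u_c=(-1)^c/2$ and $C=\infty$. For a normalizer $Z$, define

$$\Psi_Z(s)=\mathbb E\big[he^{sh}/Z(h)^2\big].$$

The functions $\Psi_{Z_0}(t+\cdot)$, for $t\in(\frac12,1)$, span a dense subspace of $C^2(I)$. To see this, suppose that a continuous functional annihilates them. Its value $\chi(h)$ on $\alpha\mapsto e^{\alpha h}$ grows at most exponentially, and $\mathbb E[e^{th}h\chi(h)/Z_0^2]=0$ for $t$ in an interval. Uniqueness of Laplace transforms gives $\chi=0$. The functional then annihilates all polynomials, so it is zero.

We can therefore choose $\frac12<t_1<\dots<t_n<1$ so that the span of the corresponding functions has two properties.

- Evaluating a function and its derivative at $\pm\frac12$ maps the span onto $\mathbb R^4$.
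- The kernel of this map contains a function within $1/8$ of $(\alpha^2-\frac14)^2$ in $C^2(I)$.

Set $u_{c_i}=t_i$ at indices $2<c_1<\dots<c_n$, and keep $u_c=(-1)^c/2$ elsewhere. As $c_1,C\to\infty$, dominated convergence gives $\Psi_{Z_*}\to\Psi_{Z_0}$ in $C^2$ on compact sets. For large $c_1$ and $C$, both properties thus persist for $Z_*$, with $1/4$ in place of $1/8$.

Since $(\alpha^2-\frac14)^2\ge\operatorname{dist}(\alpha)^2/4$, Taylor's theorem gives bounded coefficients $\theta_i$ such that

$$\mathcal F(\alpha)=\sum_i\theta_i\Psi_{Z_*}(t_i+\alpha)\ge\tfrac18\operatorname{dist}(\alpha)^2\ \text{ on }I,\qquad\mathcal F(\pm\tfrac12)=0.\tag{13}$$

The lines $u_ch-\gamma\log c$ for $c=1,2,c_1,\ldots,c_n$ have increasing slopes. Fix the $c_i$ to grow fast enough that consecutive crossing points also increase. Every other line lies at least $\gamma\log2$ below that of class 1 or class 2. Consecutive classes in the list therefore share facets, and Assumption 3 holds.

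By Theorem 2, we may assume that $Q\le L_1H^{-2\tau}$, which is a tail-dominated case. Put $\varepsilon_*=\max_i\varepsilon_{c_i}(V_T)$. By Lemma D.2(b) and the triangle inequality along the list, it suffices to prove that

$$\varepsilon_*\gtrsim H^{-\tau}\quad\text{on }\mathcal G.$$

### F.2 The selected classes are nearly stationary

We claim that, for $c\in\{c_1,\ldots,c_n\}$,

$$\mathbb E[h(p_c-p_c^*)]=o(H^{-\tau}).\tag{14}$$

Let $\tilde A=A\mathbf 1(W>1/H)$ and $\tilde h=\tilde Az$. By (S), $\|\tilde A\|^2\lesssim H^{1-q}$ and $\mathbb E(h-\tilde h)^2\lesssim Q$. By Pinsker's inequality, replacing $h$ with $\tilde h$ costs $O(\sqrt{Q\rho_T})$. Proposition B.1 and scalar concentration give

$$|\widehat{\mathbb E}[\tilde h(p_c-p_c^*)]|=|(\nabla\widehat R(V_T)-\zeta)_c\tilde A^\top|\lessapprox\sqrt{Q\rho_T}+N^{-1/2}.$$

To pass from $\widehat{\mathbb E}$ to $\mathbb E$, write $p_c-p_c^*=(JEz)_c-(JU\xi)_c+\mathrm{rem}_c$.

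- The first term costs $\lessapprox\sqrt{k\rho_T/N}$, as in Lemma C.3.
- The second is a fixed function and costs $\lessapprox N^{-1/2}$.
- For the third, truncate also to $|\tilde h|\le\ell$. By Lemma 1, $\mathrm{KL}+(\tilde h/\ell)\,\mathrm{rem}_c$ is nonnegative. Its second derivative in a logit direction $e$ is at most $5\|e\|_\infty^2$. Apply Lemma A.3 to its square root and subtract (3). The cost is $\lessapprox\iota\rho_T$.

Here $\rho_T\asymp H^{-\tau}$, $Q\lessapprox H^{-2\tau}$ and $N^{-1}\le Q/k$. All of these errors are therefore $o(H^{-\tau})$, which proves (14).

### F.3 Tail errors cannot cancel

Let $X=\sum_mp_m^*(e^{\delta_m-\delta_1}-1)$ be the relative error of the normalizer. Then

$$p_c=\frac{p_c^*e^{\delta_c-\delta_1}}{1+X},\qquad1+X\ge p_1^*.$$

By Lemma D.1, all $\varepsilon_m$ are bounded, so $\|X\|_{L^4}\lesssim\sum_m\pi_m\varepsilon_m$. Proposition C.4 gives $\|X\|_{L^4}^2=o(H^{-\tau})$. Substituting $(1+X)^{-1}=1-X+X^2/(1+X)$ into (14) yields

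$$\mathbb E[hp_{c_i}^*X]=O(\varepsilon_*)+o(H^{-\tau}).$$

The Gaussian variable $u_1h+w_mz$ is the sum of $\alpha_mh$ and an independent centered Gaussian of some variance $\varsigma_m^2$. Here $\alpha_m=u_1+w_mWA^\top\in I$. Therefore

$$\sum_i\frac{\theta_i}{\pi_{c_i}}\mathbb E[hp_{c_i}^*X]=\sum_m\pi_m\big(e^{\varsigma_m^2/2}\mathcal F(\alpha_m)-\mathcal F(u_m)\big).$$

The $n$ selected classes contribute $O(\varepsilon_*)$ to the right side. For all other classes, (13) applies. We conclude that

$$\sum_{m\notin\{c_i\}}\pi_m\operatorname{dist}(\alpha_m)^2\lesssim\varepsilon_*+o(H^{-\tau}).\tag{15}$$

### F.4 Partly learned classes

Fix a small constant $\epsilon$, and consider the classes with $H\pi_c\in[\epsilon,2\epsilon]$. Their total mass is $\asymp(\epsilon/H)^\tau$.

For these classes, (11) and Lemma A.2(b) show that $\mathrm{err}_t$ and $n_c$ contribute $o(1)$ in total to (10), in Euclidean norm. The map $\Gamma$ is bounded and Lipschitz on $\{\|w\|_W\le R\}$. So $\|v_{c,t}\|\lesssim\epsilon$ for all $t$, and

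$$v_{c,T}=\pi_c\Big(H\beta_cAW-\sum_{t<T}\eta_{t+1}\Gamma(-v_{1,t})\Big)+O(\epsilon^2)+o(1).$$

The sum over $t$ is the same for every class, and $\pi_{c+1}/\pi_c\to1$. Hence

$$\alpha_c-\alpha_{c+1}=H\pi_c(\beta_c-\beta_{c+1})AW^2A^\top+O(\epsilon^2)+o(1).$$

Neighboring embeddings have opposite signs, so $|\beta_c-\beta_{c+1}|=\mathbb E[2h\sinh(h/2)/Z_*]\asymp1$. Also $AW^2A^\top\asymp1$, by (S) and $\|A\|_W^2=1-\Delta$.

For small $\epsilon$, it follows that $\epsilon\lesssim|\alpha_c-\alpha_{c+1}|\le\frac12$. At least one member of each neighboring pair thus has $\operatorname{dist}(\alpha)\gtrsim\epsilon$. The left side of (15) is then $\gtrsim H^{-\tau}$. Hence $\varepsilon_*\gtrsim H^{-\tau}$, which proves Theorem 3. ∎
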